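# A model-free oracle inequality for the generalized likelihood ratio statistic of principal component regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized likelihood ratio statistic for principal component regression divides the squared length of the response by the squared norm of its shortest linear interpolant. We ask what it measures when the predictors are not normal, the covariance is not spiked and the regression is not linear. For every i.i.d. sample with an invertible Gram matrix, we bound the expected squared norm by the value of a weighted population ridge regression. The weights and the penalty depend only on the sample size and the law of the predictors, and the bound is informative when they are finite. Under one fourth-moment incoherence condition on the predictors, the bound is asymptotically exact, uniformly over responses. With a kurtosis condition in addition, this gives the limit of the statistic and a power bound for its sign-flip test. We also show that, under mild regularity, a spectral quadratic statistic has a nonnegative mean shift for all distributions exactly when its filter is operator monotone.

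*Keywords:* deterministic equivalent, minimum-norm interpolation, misspecification, principal component regression

## 1. Introduction

Let $(X_1,y_1),\dots,(X_n,y_n)$ be i.i.d. pairs in $\mathbb R^p\times\mathbb R$, and write $X=(X_1,\dots,X_n)$ and $y=(y_1,\dots,y_n)^T$. For $p>n$, [1] used the generalized likelihood ratio test (GLRT) of [2] to decide whether the principal components of the predictor affect the response. After the intercept is removed, the statistic is

$$T=\frac{y^Ty}{N},\qquad N=y^T(X^TX)^{-1}y=\min\{\|b\|^2:X^Tb=y\}.\tag{1}$$

The connection between $T$ and principal component regression (PCR) is studied in [1] for normal predictors, a spiked covariance and a linear response. Does it survive when all three are dropped? There are three obstacles.

1. The residual of a nonlinear response depends on $X$. It might align with the eigenvectors of $X^TX$ that have small eigenvalues.
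2. Without concentration, there is no Marchenko–Pastur law and no control of the smallest eigenvalue.
3. Ordinary principal components can be the wrong ones. [3] and [4] give non-normal designs in which interpolation solves a *weighted* least squares problem.

[5] and [6] proved deterministic equivalents for ridge regression with independent or concentrated features. [7] covers kernels, square-integrable targets and the training error. It assumes concentration of the leading features and of the Gram matrix of the remaining ones. [8] bounds $N$ by the norm and the risk of a comparison vector, which is the shape of our inequality. That bound needs normal predictors, a multi-index response and an effective rank much larger than $n$. Weights that depend on the predictor also occur in the replica calculations of [9], which are not rigorous. A distribution-free bound for a different quantity, the error caused by label noise, is given in [10].

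In this paper we show that the upper half of the weighted formula needs no model and no concentration, and holds at every sample size. We then give a condition on the predictors alone under which it is exact for all responses. The bounds in [5]–[8] hold with high probability and are explicit in the covariance. Our general bound holds in expectation and is expressed through leave-one-out distances.

## 2. New Formula

A ridge can be included at no cost. Fix $\gamma\ge0$ and put

$$K=X^TX+\gamma I_n,\qquad N=y^TK^{-1}y.$$

Statistic (1) is the case $\gamma=0$. Define

$$h_i^{-2}=(K^{-1})_{ii},\qquad \rho=-h_1h_2(K^{-1})_{12}.$$

When $\gamma=0$, $h_i$ is the distance from $X_i$ to the span of the other predictors. The number $\rho$ is the cosine between $X_1$ and $X_2$ after $X_3,\dots,X_n$ have been projected out. Let

$$\omega=E(h_1^{-2}\mid X_1),\qquad \Delta_n=-\tfrac12E\log(1-\rho^2),\qquad c_n=\frac n{n-1}(1+\Delta_n).$$

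None of these involves the response. For $c>0$, set

$$\Lambda(c)=\inf_{b\in\mathbb R^p}\Big\{c\|b\|^2+nE\big[\omega\,(y_1-b^TX_1)^2\big]\Big\}.\tag{2}$$

To express (2) through principal components, suppose that the moments below are finite. Let $\tilde E(\cdot)=E(\omega\,\cdot)/E\omega$ and $\kappa=1/E\operatorname{tr}K^{-1}$. Let $\ell_j$ be the positive eigenvalues of $\tilde EX_1X_1^T$, with orthonormal eigenvectors $P_j$. The weighted, uncentred correlation of the response with the $j$th component is

$$r_j=\frac{\tilde E(y_1P_j^TX_1)}{(\ell_j\tilde Ey_1^2)^{1/2}}.$$

Minimizing (2) one coordinate at a time gives

$$\Lambda(c)=\frac{\tilde Ey_1^2}{\kappa}\,\big(1-\theta(c)\big),\qquad \theta(c)=\sum_j\frac{\ell_j}{\ell_j+c\kappa}\,r_j^2.\tag{3}$$

Thus $\theta=\theta(1)$ is a population $R^2$ for weighted PCR, with a soft cutoff at variance $\kappa$.

## 3. Main Results

**Assumption 1.** *The pairs $(X_i,y_i)$ are i.i.d., $n\ge2$, and $K$ is almost surely invertible.*

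**Theorem 1.** *Under Assumption 1, every $b\in\mathbb R^p$ satisfies*

$$EN\le c_n\|b\|^2+nE\big[\omega\,(y_1-b^TX_1)^2\big],\tag{4}$$

*with the convention $\infty\cdot0=0$. In particular, $EN\le\Lambda(c_n)$ if $\Delta_n<\infty$.*

**Remark 1.** Each new predictor multiplies $h_1^2$ by the corresponding factor $1-\rho^2$ (Lemma 1). Hence

$$\sum_{m=2}^n\Delta_m=\tfrac12E\log\big(K_{11}(K^{-1})_{11}\big).$$

If the right side is $o(n)$, then $c_m=1+o(1)$ for most $m\le n$.

Neither factor of $c_n$ can be removed.

**Proposition 1.** *(a) For each $n$ and each $c<n/(n-1)$, there are examples with $\gamma>0$ and $\Delta_n$ arbitrarily small in which (4) fails with $c$ in place of $c_n$.*

*(b) For $n=2$, there are examples with $\gamma>0$ and $\Delta_2$ arbitrarily large in which (4) fails with $2\Delta_2$ in place of $c_2=2(1+\Delta_2)$.*

**Remark 2.** The proof of Theorem 1 works in any separable Hilbert space, so it covers kernel interpolation. For $n\ge3$ and $\gamma=0$, it also covers the statistic of [1] with a free intercept. In that case use the residual $y_1-b_0-b^TX_1$ and replace spans by affine hulls. In the proof, subtract $X_3$ from every predictor and let $\xi_i$ be the gradients of the barycentric coordinates.

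**Remark 3.** Let $\hat\beta_m$ be the ridge or minimum-norm fit to the first $m$ pairs, with $\hat\beta_0=0$. Suppose $K_{11}\le D$ almost surely. Summing the identity (12) below, as in [11], and applying (4) gives

$$\frac1n\sum_{m=0}^{n-1}E(y_{m+1}-\hat\beta_m^TX_{m+1})^2\le E\big[D\omega\,(y_1-b^TX_1)^2\big]+\frac{c_nD\|b\|^2}{n}.$$

This bounds the averaged prediction error under arbitrary misspecification, with no condition on the smallest eigenvalue of $K$.

For the matching lower bound, define

$$\tau^4=\sup_{v,V}E\,\frac{(v^TX_1)^4}{\operatorname{dist}(X_1,V)^4}.$$

Here $v$ runs over unit vectors and $V$ over subspaces of dimension at most $n-1$. We set $\tau=\infty$ if some such $V$ has positive probability. For $e_1=y_1-b^TX_1$, let $\mathcal K(b)=E(\omega^2e_1^4)/(E\omega e_1^2)^2$, with $0/0=0$.

**Assumption 2.** *$E[\omega(1+\|X_1\|^2+y_1^2)]<\infty$ and $\Pr(y_1\ne0)>0$.*

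**Assumption 3.** *$\gamma=0$, $n\ge3$ and $n\tau^4\le1/100$.*

**Theorem 2.** *Under Assumptions 1–3,*

$$1-\sqrt n\,\tau^2-n\tau^3-4n^2\tau^6\le\frac{EN}{\Lambda(1)}\le\frac n{n-1}\Big(1+\frac{\tau^2}2\Big).\tag{5}$$

*Let $b_*$ attain $\Lambda(1)$. Along any sequence of such laws with $n\to\infty$, $n\tau^3\to0$ and $\mathcal K(b_*)=o(n)$,*

$$T=\frac{\kappa\,y^Ty}{\tilde Ey_1^2}\cdot\frac{1+o_P(1)}{1-\theta}.\tag{6}$$

**Remark 4.** Suppose $X_1\sim N(0,\Sigma)$, the eigenvalues of $\Sigma$ lie in $[\lambda,\lambda_1]$, and $p\ge n+8$. Then $\operatorname{dist}(X_1,V)^2$ stochastically dominates $\lambda\chi^2_{p-n+1}$. By Cauchy–Schwarz, $\tau^2\le C\lambda_1/(\lambda(p-n))$ for an absolute constant $C$. This bound survives arbitrary mixing of such laws, and multiplication of $X_1$ by any nonzero random scalar. For bounded $\lambda_1/\lambda$, both sides of (5) therefore tend to 1 as $n\to\infty$ with $p-n\gg n^{2/3}$.

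**Remark 5.** Take the centred normal linear model of [1], with $r$ spikes, $r$ fixed, and $\lambda_1/\lambda=o((p-n)n^{-2/3})$. The domination above and the bound $Eh_1^2\le\lambda(p-n+1)+r\lambda_1$ show that $\lambda(p-n)\omega$ tends to 1 in $L^2$ and is bounded in $L^4$. All residuals are normal, so the weight in (2) can be replaced by a constant at relative cost $o(1)$. Under the null hypothesis of [1], formula (6) becomes

$$T=\frac{\lambda(p-n)}{1-R^2n/p}\,(1+o_P(1)),$$

where $R^2$ is the population coefficient of determination. For these spikes, this extends the limit $T/(\lambda p)\to1$ of [1] to bounded $p/n$.

We can calibrate $T$ by changing the signs of the responses, which leaves $y^Ty$ unchanged. Let $N^\circ$ be computed from $(\varepsilon_iy_i)$, where the $\varepsilon_i$ are independent fair signs. Put $\hat p=\Pr(N^\circ\le N\mid X,y)$.

**Theorem 3.** *Under Assumption 1, if $y_1$ is symmetric about zero given $X_1$, then $\Pr(\hat p\le\alpha)\le\alpha$. Under Assumptions 1–3, for every law with $\theta>0$,*

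$$\Pr(\hat p>\alpha)\le\frac{C}{\alpha\theta^2}\Big(\frac{\mathcal K(0)}n+n\tau^4\Big),\tag{7}$$

*where $C$ is an absolute constant.*

**Remark 6.** If $\tau=O(n^{-1/2})$ and $\mathcal K(0)=O(1)$, the test is consistent whenever $\sqrt n\,\theta\to\infty$. In the normal linear model its null hypothesis is $\beta=0$, which is narrower than the null hypothesis of [1].

Finally we compare the GLRT with other spectral statistics $y^Tg(K)y$. The excess of such a statistic over its sign-flip average is $U_g=\sum_{i\ne j}g(K)_{ij}y_iy_j$.

**Theorem 4.** *Fix $n\ge2$ and $\gamma=0$. Let $g$ be right-continuous on $(0,\infty)$, with $g(x)/(x+x^{-1})$ bounded. The following are equivalent.*

*(a) $EU_g\ge0$ for every $p$ and every law satisfying Assumption 1 and $E[y_1^2(K_{11}+h_1^{-2})]<\infty$.*

*(b) $g$ is operator monotone.*

**Remark 7.** The GLRT uses $g(x)=-1/x$, which is operator monotone. Regression on the sample components with eigenvalue at least $t>0$ uses $g=\mathbf 1_{[t,\infty)}$, which is not. For some laws, that regression explains less of the true response, on average, than of a sign-flipped one.

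## 4. Appendix

Fix $b$, and write $e_i=y_i-b^TX_i$ and $\mathcal E=nE(\omega e_1^2)=nE(e_1^2/h_1^2)$. Let $E'$ denote expectation given $X_3,\dots,X_n$.

Let $f_1,\dots,f_n$ be the standard basis of $\mathbb R^n$. The vectors $\bar X_i=(X_i,\sqrt\gamma f_i)$ have Gram matrix $K$. We identify $b$ with $(b,0)$. Let $\Pi$ project onto the span of all the $\bar X_i$, and let $R$ project onto the orthogonal complement of $\bar X_3,\dots,\bar X_n$.

The dual basis $\xi_i=\sum_j(K^{-1})_{ij}\bar X_j$ has Gram matrix $K^{-1}$. Put $v_i=h_i\xi_i$, a unit vector, and $t_i=b^Tv_i$. For $i=1,2$, put

$$d_i=\|R\bar X_i\|,\quad w_i=\frac{R(X_i,0)}{d_i},\quad a_i=\frac{e_i}{d_i},\quad q_i=b^Tw_i,\quad b_i=Rb-q_iw_i.$$

### 4.1. Lemmas

**Lemma 1.** *Given $X_3,\dots,X_n$, the triples $(a_i,w_i,b_i)$, $i=1,2$, are i.i.d., with $\|w_i\|\le1$ and $\|b_i\|\le\|b\|$. Moreover,*

$$w_1^Tw_2=\rho=-v_1^Tv_2,\qquad h_1^2=d_1^2(1-\rho^2),\tag{8}$$

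$$w_1^Tb_2=q_1-\rho q_2=\sqrt{1-\rho^2}\,t_1,\qquad b_1^Tb_2=\|b-\Pi b\|^2-\rho t_1t_2.\tag{9}$$

*The same identities hold with the indices exchanged.*

*Proof.* The vectors $(0,f_1)$ and $(0,f_2)$ are fixed by $R$, and are orthogonal to $b$, $w_1$ and $w_2$. Thus $d_i^2=\|R(X_i,0)\|^2+\gamma$, which gives the first assertions. The unit vectors $u_i=R\bar X_i/d_i$ satisfy $u_1^Tu_2=w_1^Tw_2$ and $b^Tu_i=q_i$.

Write $\varrho=u_1^Tu_2$. The vector

$$\frac{u_1-\varrho u_2}{d_1(1-\varrho^2)}$$

lies in the range of $\Pi$, is orthogonal to $\bar X_2,\dots,\bar X_n$, and has inner product 1 with $\bar X_1$. It is therefore $\xi_1$. Taking inner products gives $\varrho=\rho$, then (8) and the first part of (9).

The range of $R$ is the orthogonal sum of the range of $I-\Pi$ and the span of $u_1,u_2$. Hence

$$\|Rb\|^2=\|b-\Pi b\|^2+\frac{q_1^2+q_2^2-2\rho q_1q_2}{1-\rho^2}.$$

Substituting this into $b_1^Tb_2=\|Rb\|^2-q_1^2-q_2^2+\rho q_1q_2$ finishes (9). $\square$

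**Lemma 2.** *Let $F$ be a square-integrable function of independent variables, and let $F_i$ be any function of all but the $i$th. Then $\operatorname{Var}F\le\sum_iE(F-F_i)^2$.*

This is the Efron–Stein inequality [12, Theorem 3.1].

**Lemma 3.** *Under Assumptions 1 and 3, with $\eta=n\tau^4$,*

$$E\big[d_1^{-2}(1-\omega d_1^2)^2\mid X_1\big]\le4\eta\omega,\qquad E(h_1^{-4}\mid X_1)\le2\omega^2.\tag{10}$$

*Also, $s=|\rho|/\sqrt{1-\rho^2}$ satisfies $E(s^4\mid X_1,X_3,\dots,X_n)\le\tau^4$.*

*Proof.* We have $s=|w_1^TX_2|/h_2$, so the last assertion follows from the definition of $\tau$. The same argument applies at smaller sample sizes. Thus each added predictor multiplies the inverse squared distance of $X_1$ from the current span by a factor $1+s^2$, where $s$ has conditional fourth moment at most $\tau^4$.

Condition on $X_1$ throughout, and put $Z=d_1^2$ and $m=EZ^{-1}$. Iteration shows that $EZ^{-2}<\infty$. Adding $X_2$ gives

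$$m\le\omega\le(1+\tau^2)m,\qquad Eh_1^{-4}\le(1+\tau^2)^2EZ^{-2}.$$

Let $Z_-$ be the squared distance with $X_3$ omitted, so that $Z=Z_-/(1+s^2)$ for the corresponding $s$. Lemma 2 and Jensen's inequality give

$$\operatorname{Var}Z^{-1}\le\eta EZ_-^{-2}\le\eta EZ^{-2},\qquad \operatorname{Var}Z\le\eta EZ_-^2\le\eta(1+\tau^2)^2EZ^2.$$

Since $\eta\le0.01$ and $\tau^2\le0.06$, each variance is at most $2\eta$ times the squared mean. This proves the second bound in (10).

Next, $mEZ-1=-\operatorname{Cov}(Z,Z^{-1})\le2\eta\,mEZ$, so $mEZ-1\le3\eta$. Therefore

$$E\frac{(1-\omega Z)^2}{Z}=\frac{(\omega-m)^2+\omega^2(mEZ-1)}{m}\le\tau^4\omega+3\eta(1+\tau^2)\omega\le4\eta\omega.\qquad\square$$

### 4.2. Circumstance 1: arbitrary predictors

We prove Theorem 1. We may assume that $\mathcal E<\infty$, and that $\Delta_n<\infty$ unless $b=0$.

#### 4.2.1. Step 1: reduction to two observations

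We have $N=\|\sum_iy_i\xi_i\|^2=\|\Pi b+\sum_ie_i\xi_i\|^2$. Expanding, and using exchangeability and Lemma 1,

$$EN=E\|\Pi b\|^2+\mathcal E+2nE\frac{a_1w_1^Tb_2}{1-\rho^2}-n(n-1)E\frac{a_1a_2\rho}{1-\rho^2}.\tag{11}$$

The last two integrands are bounded in absolute value by $\|b\||e_1|/h_1$ and $|e_1e_2|/(h_1h_2)$. Both are integrable.

#### 4.2.2. Step 2: completing squares

Powers of an inner product are inner products of tensor powers. This device is classical in the theory of positive definite functions on spheres [13]. For $k\ge0$, let

$$A_k=E'\big[a_1w_1^{\otimes(2k+1)}\big],\qquad B_k=E'\big[\operatorname{Sym}(b_1\otimes w_1^{\otimes2k})\big],$$

where $\operatorname{Sym}$ averages over the $2k+1$ positions of $b_1$. Conditional independence gives

$$\|A_k\|^2=E'(a_1a_2\rho^{2k+1}),\qquad \langle A_k,B_k\rangle=E'(a_1\rho^{2k}w_1^Tb_2).$$

Expand $(1-\rho^2)^{-1}$ in (11). Dominated convergence applies by Step 1, and

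$$2n\langle A_k,B_k\rangle-n(n-1)\|A_k\|^2\le\frac n{n-1}\|B_k\|^2.$$

Hence

$$EN\le\mathcal E+E\|\Pi b\|^2+\frac n{n-1}S,\qquad S=\sum_{k\ge0}E\|B_k\|^2.$$

The quantity $S$ does not involve the response. It vanishes when $b=0$, so assume from now on that $b\ne0$.

#### 4.2.3. Step 3: the bound on $S$

Write $L=-\frac12\log(1-\rho^2)=\sum_{k\ge1}\rho^{2k}/(2k)$. In the inner product of two symmetrized tensors, $b_1$ and $b_2$ occupy either the same position or different positions. This gives

$$\|B_k\|^2=E'\,\frac{\rho^{2k}b_1^Tb_2+2k\rho^{2k-1}(w_1^Tb_2)(w_2^Tb_1)}{2k+1}.$$

By Lemma 1, the absolute values of these integrands sum to at most $(2+L)\|b\|^2$, which is integrable. Inserting (9) and collecting powers,

$$S=E\Big[\|b-\Pi b\|^2\sum_{k\ge0}\frac{\rho^{2k}}{2k+1}\Big]-E\Big[t_1t_2\sum_{k\ge1}\frac{\rho^{2k-1}}{2k+1}\Big].$$

The first series is at most $1+L$.

For the term $k=1$ of the second series, we use all $n$ observations. Bounding the operator norm by the Frobenius norm,

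$$\sum_{i\ne j}(v_i^Tv_j)t_it_j\le\Big\|\sum_iv_iv_i^T\Pi b\Big\|^2\le\Big(n+\sum_{i\ne j}(v_i^Tv_j)^2\Big)\|\Pi b\|^2.$$

By exchangeability and (8),

$$-\tfrac13E(\rho t_1t_2)\le E\Big[\Big(\frac{\rho^2}3+\frac1{3(n-1)}\Big)\|\Pi b\|^2\Big].$$

For $k\ge2$, use $2|t_1t_2|\le t_1^2+t_2^2\le(1+|\rho|)\|\Pi b\|^2$. Writing $(1+|\rho|)/2=|\rho|+(1-|\rho|)/2$, we get

$$\frac{1+|\rho|}2\sum_{k\ge2}\frac{|\rho|^{2k-1}}{2k+1}\le\sum_{k\ge2}\frac{\rho^{2k}}{2k+1}+\frac{|\rho|^3}{10(1+|\rho|)}\le L-\frac{\rho^2}2+\frac{\rho^2}{20}.$$

Since $\frac13+\frac1{20}\le\frac12$ and $\frac1{3(n-1)}\le\frac1n$, these estimates give

$$S\le E\Big[(1+L)\|b-\Pi b\|^2+\Big(L+\frac1n\Big)\|\Pi b\|^2\Big].$$

Therefore $E\|\Pi b\|^2+\frac n{n-1}S\le\frac n{n-1}(1+EL)\|b\|^2=c_n\|b\|^2$. This proves Theorem 1. $\square$

#### 4.2.4. Step 4: proof of Proposition 1

(a) It suffices to treat $c>0$. Take $p=1$ and $X_i=y_i=1$. Then

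$$N=\frac n{n+\gamma},\quad \rho=\frac1{n+\gamma-1},\quad \omega^{-1}=\gamma+\gamma\rho,\quad \Lambda(c)=\frac n{n/c+\omega^{-1}}.$$

So $N\le\Lambda(c)$ requires $n/c\le n-\gamma\rho$. As $\gamma\to\infty$, we have $\gamma\rho\to1$ and $\Delta_n\to0$.

(b) Let $x_0,b$ be orthonormal in $\mathbb R^2$. For $n=2$ we have $R=I$, so $d(x)=(\|x\|^2+\gamma)^{1/2}$, and $w(x)=x/d(x)$ ranges over the open unit disc. Put $w_0=w(x_0)$ and $\rho_0=1/(1+\gamma)$.

The map $\Theta(w)=(w^{\otimes(2k+1)})_{k\ge0}$ is smooth from the disc into the Hilbert sum of the tensor spaces. Hence

$$B^0=\big(\operatorname{Sym}(b\otimes w_0^{\otimes2k})\big)_{k\ge0}=\int_0^1\frac{\partial}{\partial z}\Theta(tw_0+zb)\Big|_{z=0}dt$$

can be approximated arbitrarily well by a finite sum $A=\sum_{j=1}^J\alpha_j\Theta(w(x_j))$.

Give each $x_j$ probability $\delta$ and residual $\alpha_jd(x_j)/\delta$. Put the remaining mass on $x_0$, with residual zero. Then $(A_k)=A$ for every $\delta$. As $\delta\to0$, we have $(B_k)\to B^0$ and $\Delta_2\to\Delta^0=-\frac12\log(1-\rho_0^2)$. By (11),

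$$\liminf_{\delta\to0}(EN-\mathcal E)\ge2\|B^0\|^2-2\|A-B^0\|^2.$$

Now $\|B^0\|^2=\sum_{k\ge1}\rho_0^{2k-2}/(2k-1)>\Delta^0$. So $EN-\mathcal E>2\Delta_2$ for suitable $A$ and $\delta$. Finally, $\Delta^0\to\infty$ as $\gamma\to0$. $\square$

### 4.3. Circumstance 2: incoherent predictors

#### 4.3.1. Step 1: the mean

Lemma 3 gives $\Delta_n=\frac12E\log(1+s^2)\le\tau^2/2$. Since $\Lambda(c_n)\le c_n\Lambda(1)$, the upper bound in (5) follows from Theorem 1.

For the lower bound, let $b$ attain $\Lambda(n/(n-1))$. Its normal equation is $b=(n-1)E(\omega e_1X_1)$. In (11), use

$$\Big|\frac{w_1^Tb_2}{1-\rho^2}-q_1\Big|=s|t_2|,\qquad \Big|\frac\rho{1-\rho^2}-\rho\Big|\le s^3.$$

Let $Q$ project onto the orthogonal complement of all predictors except $X_2$. Then $t_2=(Qb)^TX_2/h_2$, so its $L^4$ norm given the other observations is at most $\tau\|b\|$. Also $nEa_1^2\le\mathcal E$. The two errors therefore satisfy

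$$2nE|a_1st_2|\le2\sqrt n\,\tau^2\|b\|\sqrt{\mathcal E}\le\sqrt n\,\tau^2(\|b\|^2+\mathcal E),$$

$$n^2E(|a_1a_2|s^3)\le n^2E(a_1^2s^3)\le n\tau^3\mathcal E.$$

The main part of the last two terms of (11) is

$$E\big[2nA_0^TRb-n(n-1)\|A_0\|^2\big]=\frac n{n-1}E\|Rb\|^2-n(n-1)E\|F\|^2,$$

where the normal equation gives

$$F=A_0-\frac{Rb}{n-1}=E'\big[a_1(1-\omega d_1^2)w_1\big].$$

Every unit vector $v$ satisfies $E'(v^Tw_1)^2\le\tau^2$. By Cauchy–Schwarz, $\|F\|^2\le\tau^2E'[a_1^2(1-\omega d_1^2)^2]$. Then (10) gives

$$n(n-1)E\|F\|^2\le4n^2\tau^6\mathcal E.$$

Finally, $\|\Pi b\|^2+\|Rb\|^2\ge\|b\|^2$. Collecting terms,

$$EN\ge(1-\sqrt n\,\tau^2-n\tau^3-4n^2\tau^6)(\|b\|^2+\mathcal E).$$

Since $\|b\|^2+\mathcal E\ge\Lambda(1)$ and $N\ge0$, this proves (5).

#### 4.3.2. Step 2: the variance

Let $N_-$ be computed from the first $n-1$ pairs. For any $\gamma\ge0$, block inversion gives

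$$N-N_-=\frac{(y_n-\hat\beta_{n-1}^TX_n)^2}{h_n^2}.\tag{12}$$

Return to $\gamma=0$, and take any $b$ with $E(\omega^2e_1^4)<\infty$. The bound $\sqrt N\le\|b\|+\sum_i|e_i|/h_i$ and (10) show that $EN^2<\infty$.

The prediction error in (12) equals $e_n+(b-\hat\beta_{n-1})^TX_n$, and $\|\hat\beta_{n-1}\|^2=N_-\le N$. Lemmas 2 and 3 and the definition of $\tau$ give

$$\operatorname{Var}N\le16nE(\omega^2e_1^4)+64n\tau^4(\|b\|^4+EN^2).$$

Since $64n\tau^4\le0.64$, rearranging yields

$$\operatorname{Var}N\le180\Big\{nE(\omega^2e_1^4)+n\tau^4\big(\|b\|^4+(EN)^2\big)\Big\}.\tag{13}$$

For $b=b_*$, both $\|b\|^2$ and $\mathcal E$ are at most $\Lambda(1)$. Hence

$$\frac{\operatorname{Var}N}{\Lambda(1)^2}=O\Big(\frac{\mathcal K(b_*)}n+n\tau^4\Big).$$

If $n\tau^3\to0$, then also $\sqrt n\,\tau^2\to0$ and $n\tau^4\to0$. Together with (5), this gives $N/\Lambda(1)\to1$ in probability. Formula (3) then gives (6). $\square$

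### 4.4. Consistency of the test

Under conditional symmetry, the law of the data is invariant under sign changes of the responses. The level statement is the usual property of a randomization test [14, Theorem 15.2.1].

For the power, put $\mu=EN^\circ=nE(\omega y_1^2)=\tilde Ey_1^2/\kappa$. Assumption 3 gives $c_n\le2$, so $\theta(c_n)\ge\theta/2$. By Theorem 1 and (3),

$$E(N^\circ-N)\ge\mu\theta/2.$$

We may assume $\mathcal K(0)<\infty$. Apply (13) with $b=0$, once to the original sample and once to the sign-flipped sample. Each variance is at most $180\mu^2(\mathcal K(0)/n+n\tau^4)$. The Markov and Chebyshev inequalities give

$$\Pr(\hat p>\alpha)\le\frac{\Pr(N^\circ\le N)}{\alpha}\le\frac{4\operatorname{Var}(N^\circ-N)}{\alpha\mu^2\theta^2}.$$

This proves (7) with $C=2880$. $\square$

### 4.5. Other spectral statistics

We use Loewner's theorem [15, Chapter V]. A function on $(0,\infty)$ is operator monotone exactly when

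$$g(x)=g_0+g_1x+\int_{[0,\infty)}\Big(\frac z{1+z^2}-\frac1{x+z}\Big)d\nu(z),$$

where $g_1\ge0$ and $\nu$ is a positive measure with $\int(1+z^2)^{-1}d\nu<\infty$. For $C^1$ functions, this is equivalent to positive semidefiniteness of every matrix of divided differences $(g[x_i,x_j])_{i,j}$.

The growth and moment conditions make $U_g$ integrable, and $EU_g=n(n-1)E[y_1y_2g(K)_{12}]$.

*(b) implies (a).* We have $E(y_1y_2K_{12})=\|Ey_1X_1\|^2\ge0$. Theorem 1, with ridge $z$ and $b=0$, gives $E[y_1y_2((K+zI)^{-1})_{12}]\le0$. Integrate against $\nu$. Fubini's theorem applies because

$$|((K+zI)^{-1})_{12}|\le\min\big\{(h_1h_2)^{-1},\ z^{-2}\sqrt{K_{11}K_{22}}\big\}.$$

*(a) implies (b).* First let $g$ be smooth. Fix positive $x_1,\dots,x_m$, real $\alpha_1,\dots,\alpha_m$ and $\delta>0$. Let $J$ be uniform on $\{1,\dots,m\}$, and let $W$ be independent of $J$ and uniform on the unit sphere of $\mathbb R^q$. Take the predictor $(\sqrt{x_J}\,W,\sqrt\delta)$ and the response $\alpha_J$.

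As $q\to\infty$, $K$ converges in probability to $G+\delta\mathbf 1\mathbf 1^T$, where $G=\operatorname{diag}(x_{J_1},\dots,x_{J_n})$. The diagonal entries of the inverse Gram matrix of $W_1,\dots,W_n$ are reciprocals of $\mathrm{Beta}((q-n+1)/2,(n-1)/2)$ variables. Hence $g(K)$ is bounded in $L^2$ for large $q$, and (a) passes to the limit:

$$E\big[\alpha_{J_1}\alpha_{J_2}\,g(G+\delta\mathbf 1\mathbf 1^T)_{12}\big]\ge0.$$

The matrix entry vanishes at $\delta=0$, and its derivative there is $g[x_{J_1},x_{J_2}]$ [15, Theorem V.3.3]. Dividing by $\delta$ and letting $\delta\to0$ gives $\sum_{i,j}\alpha_i\alpha_jg[x_i,x_j]\ge0$. So $g$ is operator monotone.

For general $g$, rescaling the predictors shows that $g(t\,\cdot)$ satisfies (a) for every $t>0$. So does the smooth function $g_\epsilon(x)=\int g(tx)\chi_\epsilon(t)\,dt$, where $\chi_\epsilon$ is a smooth probability density supported in $[1,1+\epsilon]$. By right-continuity, $g_\epsilon\to g$ pointwise as $\epsilon\to0$. Pointwise limits preserve operator monotonicity. $\square$

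## References

[1] Manuscript on a generalized likelihood ratio test for the significance of principal component regression, circulated under the placeholder title "Elsevier LaTeX template".

[2] J. Zhao, X. Xu, A generalized likelihood ratio test for normal mean when p is greater than n, Computational Statistics & Data Analysis (2016).

[3] O. Shamir, The implicit bias of benign overfitting, Conference on Learning Theory (2022).

[4] L. Zhou, Z. Dai, F. Koehler, N. Srebro, Uniform convergence with square-root Lipschitz loss, arXiv:2306.13188.

[5] T. Hastie, A. Montanari, S. Rosset, R. J. Tibshirani, Surprises in high-dimensional ridgeless least squares interpolation, Annals of Statistics 50 (2022) 949–986.

[6] C. Cheng, A. Montanari, Dimension free ridge regression, Annals of Statistics 52 (2024).

[7] T. Misiakiewicz, B. Saeed, A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator, arXiv:2403.08938.

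[8] L. Zhou, F. Koehler, P. Sur, D. J. Sutherland, N. Srebro, A non-asymptotic Moreau envelope theory for high-dimensional generalized linear models, arXiv:2210.12082.

[9] D. Malzahn, M. Opper, A statistical physics approach for the analysis of machine learning algorithms on real data, Journal of Statistical Mechanics (2005) P11001.

[10] D. Holzmüller, On the universality of the double descent peak in ridgeless regression, arXiv:2010.01851.

[11] T. Liang, B. Recht, Interpolating classifiers make few mistakes, arXiv:2101.11815.

[12] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[13] I. J. Schoenberg, Positive definite functions on spheres, Duke Mathematical Journal 9 (1942) 96–108.

[14] E. L. Lehmann, J. P. Romano, Testing Statistical Hypotheses, 3rd ed., Springer, 2005.

[15] R. Bhatia, Matrix Analysis, Springer, 1997.
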